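Claude

*Autonomous unpublished manuscript*

Article

# The Sample Complexity of Private Distributed Least Squares below and above the Local Newton Threshold

**Abstract:** Local Newton steps are used in federated learning (FL) to save communication. We show that under privacy they can also save data. We study least squares with $d$ standard Gaussian features and $p$ responses. Each worker holds $s$ records, and the whole transcript satisfies $\mu$-Gaussian differential privacy with $\mu\le1$. For fixed $\eta>0$, large $d$ and a wide range of accuracies, we determine the optimal number of workers up to constants, at every noise level, in two regimes. If $s\ge(1+\eta)d$, each halving of the initial error costs order $dp/(s\mu)^2$ workers, on top of the usual statistical terms. A damped local Newton method attains this, although we do not know how to compute its step size in polynomial time. If $s\le(1-\eta)d\,e^{-3\mu\sqrt{\log(d/\mu)}}$, each halving costs $d$ times more, whatever the interaction and local computation. The lower bound follows from an information inequality that holds in every statistical model.

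**Keywords:** federated learning; differential privacy; second-order method; minimax lower bound

**MSC:** 68P27; 68W15; 62C20

## 1. Introduction

Federated learning (FL) trains a model on records that stay with their owners. When the server is not trusted, every message must be private, and the resulting noise is paid for with more data. Two resources are therefore at stake: the number of rounds and the number of workers.

Second-order methods address the first resource. GIANT [1] and LocalNewton [2] let each worker invert its own Hessian. Cao, Guo and Zhang [3] perturbed the local gradients and Hessians of LocalNewton within the framework of Gaussian differential privacy (GDP) [4]. Their analysis requires enough records per worker for the noisy Hessian to be reliably invertible. Auddy, Peng and Paul [5] showed that a local Newton step can nearly match the private error rate of gradient descent in fewer rounds. These works leave two questions. Can a local Newton step reduce the amount of *data* needed? Is a large local sample a real requirement, or only a feature of these algorithms?

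We answer both questions for Gaussian least squares. Let $R$ bound the unknown $d\times p$ parameter, let $\sigma$ be the noise level, and let $\alpha$ be the target error. Put $\Lambda(d)=\exp(3\mu\sqrt{\log(d/\mu)})$. For $\mu\le1$, large $d$ and a wide range of $R/\alpha$ (Assumption 2), the optimal number of workers, before rounding up, has the order of

$$
\mathcal K(\chi)=\frac{\sigma^2dp}{s\alpha^2}+\frac{\sigma^2d^2p^2}{s^2\mu^2\alpha^2}+\chi\,\frac{dp\log(R/\alpha)}{s^2\mu^2},
\qquad
\chi=\begin{cases}d,& s\Lambda(d)\le(1-\eta)d,\\ 1,& s\ge(1+\eta)d.\end{cases}
\tag{1}
$$

The last term is the cost of locating the parameter. It drops by a factor $d$ once the local Hessian is robustly invertible. For $\mu=o(1/\sqrt{\log d})$ we have $\Lambda(d)\to1$, so the transition is sharp at $s=d$. For constant $\mu$, we locate it between $d^{1-o(1)}$ and $(1+\eta)d$. The drop affects the total when $\sigma^2p\ll\alpha^2\log(R/\alpha)$.

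The first two terms of (1) are familiar from fingerprinting and Fisher information arguments [5–8]. The third term with $\chi=1$ is a packing bound [9]. Neither method gives the product $d^2\log(R/\alpha)$, and to our knowledge this lower bound is new even for one record per worker. In the central model, the estimators of [10–13] have a privacy term at least linear in $d$. For $p=1$ and small noise, ours needs only $O(d+\sqrt{d\log(R/\alpha)}/\mu)$ records.

Our main tool is an information inequality. Suppose that an analyst already holds $m$ independent records, with $m$ sufficiently larger than $s$. Then each private worker tells the analyst only $O(\mu^2s^2/m)$ further nats about the data distribution. No smoothness of the model is needed, and workers may reuse their data adaptively.

The closest precedent concerns memory. Following [14], the preprints [15] condition on an independent projection known only to the analyst. They deduce that noiseless regression with $o(d^2)$ bits of memory takes $\Omega(d\log(1/\alpha))$ samples. We use the same kind of conditioning. Their information bound has an additive term of order $d$ and does not involve privacy, and our proof is different. It uses rejection sampling, which goes back to [16] in local privacy, and a subsampling estimate in the style of [17]. Our algorithm draws on the distance to instability [18], stable reweighting [12] and shrinking clipping radii [19,20].

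## 2. GDP-StableNewton and Its Optimality

We first formulate the problem and recall GDP. We then give the algorithm, its privacy guarantee and the matching bounds.

### 2.1. Problem Formulation

#### 2.1.1. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The map $\operatorname{clip}_\rho$ is the projection onto the ball of radius $\rho$. The positive constants $c,C$ may change between lines and depend only on $\eta$.

#### 2.1.2. The Learning Problem

A record is $u=(\mathbf x,\mathbf y)\in\mathbb R^d\times\mathbb R^p$. We minimize $f(\mathbf W)=\frac12\mathbb E\|\mathbf y-\mathbf W^{T}\mathbf x\|^2$ over $\mathbf W\in\mathbb R^{d\times p}$.

**Assumption 1.** The records are i.i.d. with $\mathbf y=\mathbf W_*^{T}\mathbf x+\sigma\boldsymbol\xi$. Here $\mathbf x$ and $\boldsymbol\xi$ are independent standard Gaussian vectors, $\|\mathbf W_*\|\le R$, and $R$ and $\sigma\ge0$ are known.

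The excess loss is $\frac12\|\mathbf W-\mathbf W_*\|^2$. A protocol is *$\alpha$-accurate* if, for every such $\mathbf W_*$, its output satisfies $\|\hat{\mathbf W}-\mathbf W_*\|\le\alpha$ with probability at least $2/3$.

**Assumption 2.** We fix $\eta\in(0,1/2]$ and take $0<\mu\le1$, $d\ge d_0(\eta)$ and $C_0(\eta)\le R/\alpha\le\exp(e^d)$.

The upper limit on $R/\alpha$ is used only by the algorithms.

#### 2.1.3. Data Distribution and Protocols

Worker $k\in\{1,\dots,K\}$ holds a dataset $D_k$ of $s$ records. The workers and the server exchange any finite number of public messages, in an adaptive order. A message may depend on earlier messages and on its sender's data and randomness. The transcript $Z$ includes the output.

As usual for such protocols, the density of $Z$ with respect to a fixed measure has the product form

$$
\prod_{k=1}^K L_k(z,D_k).\tag{2}
$$

If the records are i.i.d. from $P_\theta$, the transcript has density $\pi(z|\theta)=\prod_k\pi_k(z|\theta)$, where $\pi_k(z|\theta)=\mathbb E_\theta L_k(z,D_k)$. Given $(Z,\theta)$, the datasets are independent.

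### 2.2. Gaussian Differential Privacy

Two inputs are *neighbors* if one arises from the other by replacing one record with an arbitrary record.

**Definition 1** ([4]). A mechanism is $\mu$-GDP if, on any two neighbors, testing between its output laws is at least as hard as testing $N(0,1)$ against $N(\mu,1)$. A protocol is $\mu$-GDP if the map $(D_1,\dots,D_K)\mapsto Z$ is.

**Lemma 1** ([4]).

1. *Adding $N(0,(\Delta/\mu)^2\mathbf I)$ to a statistic of $\ell_2$ sensitivity $\Delta$ is $\mu$-GDP. An adaptive composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP.*
2. *If two inputs of a $\mu$-GDP mechanism differ in $j$ records, the output laws $Q,Q'$ are the images of $N(j\mu,1)$ and $N(0,1)$ under a common Markov kernel.*

Let $\Phi$ be the standard normal distribution function. For $M\ge1$, data processing gives

$$
\chi^2(Q\|Q')\le e^{j^2\mu^2}-1,\qquad {\rm KL}(Q\|Q')\le\frac{j^2\mu^2}{2},\qquad \int(Q-MQ')_+\le\Phi\Big(\frac{j\mu}2-\frac{\log M}{j\mu}\Big).\tag{3}
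$$

These divergences are jointly convex, so (3) survives averaging over other records. Also, $e^{\mu^2}-1\le2\mu^2$ for $\mu\le1$.

### 2.3. GDP-StableNewton Algorithm

Let $s\ge(1+\eta)d$. Each worker forms $\lfloor s/b\rfloor$ disjoint blocks $B=(\mathbf X,\mathbf Y)$ of $b=\lceil(1+\eta)d\rceil$ records, stored as rows. Set

$$\lambda=\eta/10,\qquad J=\lfloor\gamma d\rfloor,\qquad j=\lfloor\gamma'd\rfloor,\qquad \tau=A\sigma\sqrt p,$$

where $\gamma,\gamma',A$ are constants chosen in Appendix B. The analysis only uses that the noise level is at most $\sigma$. For noiseless data we therefore run the algorithm with a sufficiently small $\sigma>0$.

A block is *regular* if the following hold:

- (a) $\|\mathbf X\|_{\rm op}\le3\sqrt d$.
- (b) After any $J$ or fewer rows are deleted, the least singular value of $\mathbf X$ is at least $\lambda\sqrt d$.
- (c) Some $\mathbf W$, called a witness, satisfies $\|\mathbf Y-\mathbf X\mathbf W\|\le2\sigma\sqrt{dp}$.

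**Step-size selection:** Let $\operatorname{dist}(B)$ be the least number of records that must be replaced to make $B$ regular. The step size is

$$\omega(B)=\big(1-\operatorname{dist}(B)/j\big)_+ .$$

**Local fit:** Let $\mathbf v(\mathbf X)$ be the point nearest to the all-ones vector $\mathbf 1$ in the convex set

$$\{\mathbf v\in[0,1]^b:\ \|\operatorname{diag}(\mathbf v)\mathbf X\|_{\rm op}\le3\sqrt d\}.$$

Let $h$ be the Huber function, with $\nabla h=\operatorname{clip}_\tau$. Define

$$\boldsymbol\psi(B)=\arg\min_{\mathbf W}F_B(\mathbf W),\qquad F_B(\mathbf W)=\sum_{i=1}^b v_i^2\,h(\mathbf y_i-\mathbf W^T\mathbf x_i).$$

The value of $\boldsymbol\psi(B)$ is irrelevant when $\omega(B)=0$.

**Algorithm 1** GDP-StableNewton

1. **Initialization:** Set $\mathbf W_0=\mathbf 0$, $T=\lceil\log_2(R/\alpha)\rceil$ and $N=K\lfloor s/b\rfloor$. For $0\le t<T$, set $r_t=2^{-t}R$, $a_t=1+\sigma^2dp/r_t^2$ and $\mu_t^2=\mu^2a_t/\sum_{l<T}a_l$.
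2. **For** $t=0,\dots,T-1$:
   - Set $\rho_t=r_t+C_1\sigma\sqrt p$ and $\Delta_t=C_2(r_t+\sigma\sqrt{dp})/d$.
   - Worker $k$ draws a standard Gaussian matrix $\mathbf U_t^k$ and sends
   $$\mathbf M_t^k=\sum_{B\subseteq D_k}\omega(B)\operatorname{clip}_{\rho_t}\big(\boldsymbol\psi(B)-\mathbf W_t\big)+\frac{\Delta_t}{\mu_t}\mathbf U_t^k .$$
   - The server broadcasts $\mathbf W_{t+1}=\mathbf W_t+N^{-1}\sum_k\mathbf M_t^k$.
3. **Output:** $\mathbf W_T$.

**Remark 1.** Suppose that $B$ is regular and that no least-squares residual exceeds $\tau$ in norm. Then $\boldsymbol\psi(B)-\mathbf W_t$ is exactly the local Newton direction $-(\mathbf X^T\mathbf X)^{-1}\mathbf X^T(\mathbf X\mathbf W_t-\mathbf Y)$. At error $r$ and small noise, one record changes a block's average gradient by about $r/\sqrt d$. It changes the damped Newton direction by only $O(r/d)$. This is the source of the saving.

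### 2.4. Theoretical Results

#### 2.4.1. Privacy

**Lemma 2.** *Let $d\ge d_0(\eta)$.*

1. *The minimizer $\boldsymbol\psi(B)$ is unique whenever $\omega(B)>0$. Neighboring blocks satisfy $|\omega(B)-\omega(B')|\le1/j$. If both step sizes are positive, then $\|\boldsymbol\psi(B)-\boldsymbol\psi(B')\|\le C\sigma\sqrt{p/d}$.*
2. *Under Assumption 1, on the event $\{\omega>0\}$ the law of $(\omega,\boldsymbol\psi-\mathbf W_*)$ is symmetric in its second argument, and $\mathbb E[\omega^2\|\boldsymbol\psi-\mathbf W_*\|^2]\le C\sigma^2p$. With probability at least $1-Ce^{-cd}$, we have $\omega=1$ and $\|\boldsymbol\psi-\mathbf W_*\|\le C_1\sigma\sqrt p$.*

**Proof.** See Appendix B. □

**Theorem 1.** *For $d\ge d_0(\eta)$ and a large enough constant $C_2$, Algorithm 1 is $\mu$-GDP, with no assumption on the data.*

**Proof.** A replacement affects one block. If both step sizes are positive, its summand changes by at most $\rho_t/j+C\sigma\sqrt{p/d}\le\Delta_t$. If one step size vanishes, the other is at most $1/j$, so the change is at most $\rho_t/j$. Given the earlier messages, round $t$ is thus $\mu_t$-GDP. Lemma 1 completes the proof. □

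#### 2.4.2. An Information Inequality

**Theorem 2.** *Let $\{P_\theta\}$ be any family of distributions, and let $\theta$ have any prior. Given $\theta$, draw the workers' records and $m$ further records $G=(G_1,\dots,G_m)$ i.i.d. from $P_\theta$. Suppose that $0<\eta,\mu\le1$, $m\ge m_0(\eta)$ and $m\ge(1+\eta)s\Lambda(m)$. Then the transcript of every $\mu$-GDP protocol satisfies*

$$I(\theta;Z\mid G)\le C\,\frac{K\mu^2s^2}{m}.$$

**Proof.** See Appendix C.1. □

We call $G$ the *ghost sample*. The protocol never sees it.

#### 2.4.3. The Optimal Number of Workers

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal K(\chi)$ be the expression in (1).*

1. *Suppose that $s\Lambda(d)\le(1-\eta)d$. Every $\alpha$-accurate $\mu$-GDP protocol has $K\ge c\,\mathcal K(d)$. The gradient method of Appendix D is $\mu$-GDP and $\alpha$-accurate whenever $K\ge C\,\mathcal K(d)$.*
2. *Suppose that $s\ge(1+\eta)d$. Algorithm 1 is $\alpha$-accurate whenever $K\ge C\,\mathcal K(1)$. Conversely, for every $s$, every $\alpha$-accurate $\mu$-GDP protocol has $K\ge c\,\mathcal K(1)$.*

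**Proof.** See Appendices C.2, C.3 and D. □

**Remark 2.** Take noiseless data and $\mu=o(1/\sqrt{\log d})$. With $s=0.99d$, the optimal number of workers has order $p\log(R/\alpha)/\mu^2$. With $s=1.01d$, it has order $\lceil p\log(R/\alpha)/(d\mu^2)\rceil$. In the first case, no local computation improves on clipped gradients by more than a constant factor.

## 3. Consequences

### 3.1. Without Nonlinear Local Computation

Call a $\mu$-GDP protocol *additive* if it has the following form. Each message of a worker is $\sum_i\phi_{t,i}(u_i)+N(0,\mathbf I)$, where the vector-valued maps $\phi_{t,i}$ depend only on earlier messages. Along every transcript, each record $i$ satisfies

$$\sum_t\sup_{u,u'}\|\phi_{t,i}(u)-\phi_{t,i}(u')\|^2\le\mu^2 .$$

This class contains noisy gradient descent with full or public batches, and sufficient statistics perturbation. GDP-LocalNewton [3] is a post-processing of such a protocol if its step sizes are public and its noise is calibrated to Frobenius sensitivity. (The line search in [3] reads the raw data, and the privacy proof there does not account for it.)

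**Theorem 4.** *In any statistical model, for $\mu\le1$ and all $m\ge1$, additive protocols satisfy $I(\theta;Z\mid G)\le2K\mu^2(s+s^2/m)$. Under Assumptions 1 and 2, with $s\ge d/2$, every $\alpha$-accurate additive protocol has $K\ge c\,\mathcal K(d)$.*

**Proof.** See Appendix C.4. □

Thus the saving in Theorem 3 is lost if the Hessian is perturbed before it is inverted.

### 3.2. The Local and Central Models

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\eta=1/2$. For $s=1$, the optimal number of users of a fully interactive $\mu$-GDP protocol has order*

$$\frac{d^2p}{\mu^2}\Big(\log\frac R\alpha+\frac{\sigma^2p}{\alpha^2}\Big).$$

*For $K=1$, the optimal number of records has order*

$$d+\frac{\sigma^2dp}{\alpha^2}+\frac{\sigma dp}{\mu\alpha}+\frac{\sqrt{dp\log(R/\alpha)}}{\mu}.$$

**Proof.** Apply Theorem 3. For $K=1$, it remains to exclude $s\le d/2$. Take $G$ to be the dataset itself in Lemma A3, with $\beta=R^2/(16dp)$. Then $I(\mathbf W_*;Z\mid G)=0$, which contradicts accuracy. □

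### 3.3. Learning the Hessian

Suppose that the records are $N(0,\boldsymbol\Sigma)$ in $\mathbb R^{2d}$, with $\kappa^{-1}\mathbf I\preceq\boldsymbol\Sigma\preceq\mathbf I$. A *preconditioner* for the least-squares Hessian $\boldsymbol\Sigma$ is a matrix $\hat{\boldsymbol\Sigma}$ with $\boldsymbol\Sigma/2\preceq\hat{\boldsymbol\Sigma}\preceq2\boldsymbol\Sigma$.

**Corollary 2.** *Let $\mu\le1$, and let $d$ and $\kappa$ exceed constants depending on $\eta$. Suppose that a $\mu$-GDP protocol outputs a preconditioner with probability at least $2/3$ for every such $\boldsymbol\Sigma$. If $s\Lambda(d)\le(1-\eta)d$, or if the protocol is additive and $s\ge d/2$, then*

$$Ks^2\mu^2\ge c\,d^3\log\kappa .$$

**Proof.** See Appendix C.5. □

The recursive preconditioner of [19] is additive and uses $\tilde O(d^{3/2}\sqrt{\log\kappa}/\mu)$ records when $K=1$. The product of dimension and condition number in this bound is therefore necessary for additive methods.

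## 4. Conclusions

We determined the number of workers needed for private Gaussian least squares on both sides of the point where the local Hessian becomes invertible. Below the transition, clipped gradients are optimal among all protocols. Above it, a damped local Newton step lowers the cost of locating the parameter by a factor $d$, and this is optimal.

Three questions remain open. First, our step size needs a search over subsets of records, and we do not know whether a polynomial-time method achieves the same saving. Second, we have not determined the rate between the two regimes of Theorem 3. Third, Theorem 2 is general, but our matching algorithms are analyzed only for isotropic Gaussian least squares.

## Appendix A. Auxiliary Lemmas

We use three standard facts [21,22].

- For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.
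- The Gibbs variational inequality states that $\mathbb E_Qf\le{\rm KL}(Q\|Q')+\log\mathbb E_{Q'}e^f$.
- The logarithmic Sobolev inequality for $N(0,\beta\mathbf I)$ states that $\operatorname{Ent}(f)\le\frac\beta2\mathbb E[\|\nabla f\|^2/f]$ for $f>0$.

**Lemma A1.** *Let $Q$ be a mechanism on $n$ records. Suppose that all neighbors satisfy $\chi^2(Q_D\|Q_{D'})\le x$ and $\int(Q_D-MQ_{D'})_+\le\varepsilon$. Draw $D=(u_1,\dots,u_n)\sim P^n$ and $Z\sim Q_D$. Let $g_i$ be the density of $u_i$ given $(Z,u_{<i})$, relative to $P$. Then*

$$\mathbb E\int(g_i-1)^2dP\le x,\qquad \mathbb E\int(g_i-M)_+dP\le\varepsilon .$$

*The same bounds hold for the density of $u_i$ given $Z$ alone.*

**Proof.** Bayes' rule gives $g_i(u)=Q(Z|u_{<i},u)/Q(Z|u_{<i})$. The two expectations are thus the averages of the two divergences between $Q(\cdot|u_{\le i})$ and $Q(\cdot|u_{<i})$. These laws are mixtures, with common weights, of output laws on neighbors. Joint convexity gives the bounds. For the last claim, relabel record $i$ as the first. □

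**Lemma A2.** *Let $Q$ be $\mu$-GDP on $s$ records, with $\mu\le1$. Let $\bar Q$ take $s$ groups of $\nu$ records, select one uniformly from each group, and apply $Q$. On neighbors, $\bar Q$ satisfies $\chi^2\le8\mu^2/\nu^2$ and the last bound of (3) with $j=1$. For every input $D$ of $\bar Q$ and every input $D^0$ of $Q$,*

$$\int\bar Q_D^2/Q_{D^0}\le e^{s^2\mu^2}.$$

**Proof.** The last two claims follow from (3) and convexity. For the first, convexity lets us fix the selections in the unchanged groups. The two laws are then $\nu^{-1}\sum_lQ_l$ and $\nu^{-1}\sum_lQ'_l$, where $Q_l=Q_l'$ for $l>1$. All these components come from mutually neighboring inputs. Convexity of $1/x$ gives

$$\chi^2\le\frac1{\nu^3}\sum_l\int\frac{(Q_1-Q_1')^2}{Q'_l}\le\frac2{\nu^3}\sum_l\big[\chi^2(Q_1\|Q'_l)+\chi^2(Q'_1\|Q'_l)\big]\le\frac{8\mu^2}{\nu^2}.\qquad\square$$

**Lemma A3.** *Let $\mathbf W_*$ have i.i.d. $N(0,\beta)$ entries. Let $G$ consist of $m$ records from the regression model, where $0\le m<d$, and put $n_0=(d-m)p$. If a function $\hat{\mathbf W}$ of $Z$ satisfies $\mathbb P(\|\hat{\mathbf W}-\mathbf W_*\|\le\alpha)\ge1/2$, then*

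$$I(\mathbf W_*;Z\mid G)\ge\frac{n_0}4\log\frac{n_0\beta}{e\alpha^2}-\log2 .$$

**Proof.** We may assume that $n_0\beta>e\alpha^2$. Project the columns of $\mathbf W_*$ orthogonally to the feature vectors in $G$. Given $G$, this projection is $N(0,\beta\mathbf I_{n_0})$.

A ball of radius $\alpha$ in $\mathbb R^{n_0}$ has volume at most $(2\pi e\alpha^2/n_0)^{n_0/2}$. If $Z$ and $\mathbf W_*$ were independent given $G$, the success probability would therefore be at most $q=(e\alpha^2/(n_0\beta))^{n_0/2}$. Data processing to the success indicator gives $I\ge\frac12\log(1/q)-\log2$. □

When $\beta\le R^2/(16dp)$, Markov's inequality gives $\mathbb P(\|\mathbf W_*\|\le R)\ge15/16$. Hence every $\alpha$-accurate protocol satisfies the hypothesis of Lemma A3.

## Appendix B. The Proof of Lemma 2

**Constants.** Choose $\gamma\le\eta/2$ so small that $(2e/\gamma)^\gamma\le e^{\lambda^2/4}$, and put $a=\sqrt\gamma/8$. Then choose $A\ge2/a$ and $\gamma'\le\gamma/20$ such that

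$$3\big(2/A+\sqrt{\gamma'}\big)\le\lambda^2a/16 .$$

The bound on $|\omega(B)-\omega(B')|$ is immediate from the definition.

**Stability of the weights.** Let $B,B'$ differ in row $i$, with weights $\mathbf v,\mathbf v'$. Let $\tilde{\mathbf v},\tilde{\mathbf v}'$ be these vectors with coordinate $i$ set to zero. Both are feasible for both blocks. The projection property gives

$$\|\mathbf 1-\mathbf v\|^2+\|\tilde{\mathbf v}'-\mathbf v\|^2\le\|\mathbf 1-\tilde{\mathbf v}'\|^2\le\|\mathbf 1-\mathbf v'\|^2+1\le\|\mathbf 1-\tilde{\mathbf v}\|^2+1\le\|\mathbf 1-\mathbf v\|^2+2 .$$

Hence $\sum_{l\ne i}(v_l-v_l')^2\le2$.

For $l\ne i$, write $v_l^2-v_l'^2=(v_l+v_l')(v_l-v_l')$. The rows $(v_l+v'_l)\mathbf x_l^T$ form a matrix of spectral norm at most $6\sqrt d$, and clipped residuals have norm at most $\tau$. Row $i$ contributes at most $3\sqrt d\,\tau$ to each gradient. Thus, for every $\mathbf W$,

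$$\|\nabla F_B(\mathbf W)-\nabla F_{B'}(\mathbf W)\|\le6\sqrt d\cdot\sqrt2\,\tau+6\sqrt d\,\tau\le15\sqrt d\,\tau .\tag{A1}$$

**Local strong convexity.** Let $B$ differ in at most $j$ rows from a regular block $B^\circ$ with witness $\mathbf W^\circ$. The indicator of the common rows is a feasible weight vector. So $\|\mathbf 1-\mathbf v\|^2\le j$, and at most $4j$ weights are below $1/2$.

Let $\mathcal B$ be the ball of radius $a\tau$ around $\mathbf W^\circ$. For $\mathbf W\in\mathcal B$,

$$\|\mathbf Y^\circ-\mathbf X^\circ\mathbf W\|\le\sqrt d\,\tau(2/A+3a)\le4a\sqrt d\,\tau .$$

Hence at most $16a^2d=\gamma d/4$ rows of $B^\circ$ have a residual larger than $\tau$.

Given $\mathbf W_1,\mathbf W_2\in\mathcal B$, keep the common rows that have weight at least $1/2$ and both residuals at most $\tau$. This deletes at most $5j+\gamma d/2\le J$ rows. The loss is convex on every row, and it agrees with a quadratic at both points on the retained rows. Property (b) gives

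$$\langle\nabla F_B(\mathbf W_1)-\nabla F_B(\mathbf W_2),\mathbf W_1-\mathbf W_2\rangle\ge\tfrac14\lambda^2d\,\|\mathbf W_1-\mathbf W_2\|^2.\tag{A2}$$

At the center,

$$\|\nabla F_B(\mathbf W^\circ)\|\le3\sqrt d\,\big(2\sigma\sqrt{dp}+\sqrt j\,\tau\big)\le\lambda^2d\,a\tau/16 .$$

By (A2), the outward derivative of $F_B$ is positive on the boundary of $\mathcal B$. So $F_B$ has a unique minimizer, and it lies in $\mathcal B$.

**Claim 1.** If $\omega(B)>0$, then $B$ and any neighbor $B'$ are within $j$ rows of a common regular block. Both minimizers lie in $\mathcal B$. Equations (A1) and (A2) give

$$\|\boldsymbol\psi(B)-\boldsymbol\psi(B')\|\le\frac{60\,\tau}{\lambda^2\sqrt d}\le C\sigma\sqrt{p/d}.$$

**Claim 2.** The record-wise reflection $\mathbf y\mapsto2\mathbf W_*^T\mathbf x-\mathbf y$ preserves the data law, regularity, the distance to regularity and the weights. It maps $\boldsymbol\psi$ to $2\mathbf W_*-\boldsymbol\psi$. This proves the symmetry.

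Write $\mathbf Y=\mathbf X\mathbf W_*+\sigma\boldsymbol\Xi$. If $\omega>0$, property (b) on the rows shared with $B^\circ$ gives

$$\|\boldsymbol\psi-\mathbf W_*\|\le a\tau+\|\mathbf W^\circ-\mathbf W_*\|\le a\tau+\frac{\sigma\,(2\sqrt{dp}+\|\boldsymbol\Xi\|)}{\lambda\sqrt d}.\tag{A3}$$

Since $b\le2d$, this proves the second moment bound.

Outside an event of probability $Ce^{-cd}$, property (a) holds and $\|\boldsymbol\Xi\|\le2\sqrt{dp}$. The latter gives (c). For (b), note that $\sqrt{b-J}-\sqrt d\ge2\lambda\sqrt d$. Each deletion of $J$ rows therefore violates (b) with probability at most $2e^{-\lambda^2d/2}$. There are at most $(2e/\gamma)^{\gamma d}\le e^{\lambda^2d/4}$ such deletions. Thus $B$ is regular with probability at least $1-Ce^{-cd}$, and (A3) gives the last assertion. □

## Appendix C. The Proofs of the Main Results

### Appendix C.1. The Proof of Theorem 2

**Step 1: Reduction to one worker.** We will build a random dataset $\tilde D$ from $G$ by a rule that does not use $\theta$. Put $q_k(z|G)=\mathbb E[L_k(z,\tilde D)\mid G]$. The product $\prod_kq_k$ is the transcript density when the workers receive conditionally independent copies of $\tilde D$. It is therefore a probability density, and

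$$I(\theta;Z\mid G)\le\sum_{k=1}^K\mathbb E\log\frac{\pi_k(Z|\theta)}{q_k(Z|G)}.\tag{A4}$$

In this expectation, $Z$ and $G$ are independent given $\theta$.

Fix $\theta$ and $k$, and write $P=P_\theta$. The channel

$$Q_D(z)=L_k(z,D)\prod_{l\ne k}\pi_l(z|\theta)$$

is $\mu$-GDP, since it averages the protocol over the other workers' data. Fix any dataset $D^0$. We show that the $k$-th term of (A4) is at most $C\mu^2s^2/m$.

**Step 2: Parameters.** Put

$$\zeta=\eta/3,\qquad \nu=\lceil\sqrt m/s\rceil,\qquad n=\nu s,\qquad M=\frac m{(1+\zeta)n},\qquad\varepsilon=(\mu/m)^3 .$$

Then $n\ge\sqrt m$, and we claim that $M\ge(1+\zeta)\Lambda(m)$. For $\nu=1$, this follows from the hypothesis and $(1+\zeta)^2\le1+\eta$. For $\nu>1$, we have $n\le2\sqrt m$ and $\Lambda(m)\le e^{3\sqrt{\log m}+2}$, so the claim holds for $m\ge m_0$.

Let $\bar Q$ be the mechanism of Lemma A2. On input $D\sim P^n$, its output still has density $\pi(\cdot|\theta)$. Let $g_i$ be its posterior densities from Lemma A1, and put

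$$\hat g_i=\min(g_i,M),\qquad \delta_i=\int(g_i-M)_+dP=1-\int\hat g_i\,dP<1 .$$

Lemmas A1 and A2 give

$$\mathbb E\int(g_i-1)^2dP\le\frac{8\mu^2}{\nu^2},\qquad \mathbb E\delta_i\le\Phi\Big(\tfrac12-3\sqrt{\log(m/\mu)}\Big)\le\varepsilon.\tag{A5}$$

**Step 3: Two experiments.** Extend $G$ to an infinite i.i.d. stream from $P$. Each experiment generates $D=(u_1,\dots,u_n)$ and $Z$.

*Experiment $\mathbb A$.* Draw $Z\sim\pi(\cdot|\theta)$, independently of the stream. For $i=1,\dots,n$, proceed as follows.

- With probability $\delta_i$, raise a flag and draw $u_i$ from the density $(g_i-M)_+/\delta_i$.
- Otherwise, scan the unread ghosts in order and accept a ghost $u$ with probability $\hat g_i(u)/M$. Let $u_i$ be the first one accepted.

Unread ghosts remain i.i.d. given the past, so $u_i$ has conditional density $g_i$. Hence $(D,Z)$ has the law $P^n\bar Q$, and (A5) applies under $\mathbb A$.

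*Experiment $\mathbb B$.* For each $i$, raise a flag with probability $\varepsilon$, and in that case draw $u_i\sim P$. Otherwise, scan as before, but accept each ghost with probability $1/M$. At the end, draw $Z\sim\bar Q_D$.

Both experiments record the stream, the flags, the acceptance decisions, $D$ and $Z$. Since $\bar Q_D(Z)/\pi(Z|\theta)=\prod_ig_i(u_i)$, the likelihood ratio $d\mathbb A/d\mathbb B$ is a product of $n$ factors. A flagged record has the factor

$$\frac{(g_i(u_i)-M)_+}{\varepsilon\, g_i(u_i)}\le\frac1\varepsilon .$$

An unflagged record has the factor

$$\frac{1-\delta_i}{1-\varepsilon}\cdot\frac{\hat g_i(u_i)}{g_i(u_i)}\prod_{u\text{ rejected}}\frac{M-\hat g_i(u)}{M-1}\le\exp\Big(2\varepsilon+\sum_{u\text{ rejected}}\frac{1-\hat g_i(u)}{M-1}\Big).$$

Under $\mathbb A$, given the past, the expected number of ghosts read for record $i$ is $(1-\delta_i)\cdot M/(1-\delta_i)=M$. By Wald's identity, the sum over rejected ghosts has conditional mean

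$$M\int\Big(1-\frac{\hat g_i}M\Big)\frac{1-\hat g_i}{M-1}\,dP=\delta_i+\int\frac{(1-\hat g_i)^2}{M-1}\,dP\le\delta_i+\int\frac{(g_i-1)^2}{M-1}\,dP .$$

Now use (A5), $n\le m$, and $M-1\ge\zeta M/(1+\zeta)\ge\zeta m/(2n)$. We obtain

$$H:={\rm KL}(\mathbb A\|\mathbb B)\le n\varepsilon\Big(3+\log\frac1\varepsilon\Big)+\frac{8n\mu^2}{\nu^2(M-1)}\le\frac{6\mu^2}m+\frac{16\mu^2s^2}{\zeta m}.\tag{A6}$$

**Step 4: The first $m$ ghosts usually suffice.** Let $O$ be the event that a flag is raised or that more than $m$ ghosts are read. Under $\mathbb A$, some flag is raised with probability at most $n\varepsilon$. By Markov's inequality, some $\delta_i$ exceeds $\zeta/4$ with probability at most $4n\varepsilon/\zeta$.

While $\delta_i\le\zeta/4$, each ghost read is accepted with conditional probability at least $(1-\zeta/4)/M$. A binomial variable with $m$ trials and this success probability has mean at least $(1+\zeta/2)n$. By Chernoff's bound, it is below $n$ with probability at most $e^{-cn}$. Since $n\ge\sqrt m$,

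$$\mathbb A(O)\le C/m.\tag{A7}$$

**Step 5: Conclusion.** In experiment $\mathbb B$, let $\tilde D=D^0$ on $O$. Off $O$, let $\tilde D$ consist of one uniformly selected record from each group of $D$. Under $\mathbb B$, the flags and acceptance decisions are coin tosses that depend on neither $\theta$ nor the stream. So $\tilde D$ is built from $G_1,\dots,G_m$ alone, as Step 1 requires.

Let $\tilde{\mathbb B}$ be the experiment $\mathbb B$, except that $Z\sim Q_{D^0}$ on $O$. Under $\tilde{\mathbb B}$, the density of $Z$ given the stream is $q_k(z|G)\prod_{l\ne k}\pi_l(z|\theta)$. Under $\mathbb A$, it is $\pi(z|\theta)$. Put $\ell=\log(\bar Q_D(Z)/Q_{D^0}(Z))$. Data processing gives

$$\mathbb E\log\frac{\pi_k(Z|\theta)}{q_k(Z|G)}\le{\rm KL}(\mathbb A\|\tilde{\mathbb B})=H+\mathbb E_{\mathbb A}[\mathbf 1_O\,\ell].$$

By Lemma A2, $\mathbb E_{\mathbb B}\exp\big(\mathbf 1_O(\ell-s^2\mu^2)\big)\le1$. The variational inequality then gives $\mathbb E_{\mathbb A}[\mathbf 1_O\ell]\le H+s^2\mu^2\mathbb A(O)$. The $k$-th term of (A4) is therefore at most $2H+s^2\mu^2\mathbb A(O)$. Equations (A6) and (A7) finish the proof. □

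### Appendix C.2. The Lower Bounds in Theorem 3

**The term $d^2p\log(R/\alpha)$.** Suppose that $s\Lambda(d)\le(1-\eta)d$. Take $\beta=R^2/(16dp)$ and $m=\lfloor(1-\eta/2)d\rfloor$. For large $d$, we have $m\ge(1+\eta/4)s\Lambda(m)$. Also $n_0\ge\eta dp/2$ and $n_0\beta\ge\eta R^2/32$. Lemma A3 and Theorem 2 give

$$c\,dp\log(R/\alpha)\le I(\mathbf W_*;Z\mid G)\le CK\mu^2s^2/d .$$

The remaining bounds hold for every $s$. They use known methods [6,7,9], and we include short proofs.

**The term $dp\log(R/\alpha)$.** Use the same prior with $m=0$. Compare the transcript with the density $\prod_kL_k(z,D^0)$. As in (A4), the information is at most a sum of $K$ terms. Each term is an averaged divergence ${\rm KL}(\pi\|Q_{D^0})$, which is at most $s^2\mu^2/2$ by (3). Lemma A3 gives $Ks^2\mu^2\ge c\,dp\log(R/\alpha)$.

**The two noise terms.** Let $\sigma>0$, $\beta=e^4\alpha^2/(dp)$ and $m=0$. Put $\mathbf S=\nabla\log\pi(Z|\mathbf W_*)$. Apply Lemma A3, and integrate the logarithmic Sobolev inequality for $\pi(z|\cdot)$ over $z$. This gives

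$$c\,dp\le I(\mathbf W_*;Z)\le\tfrac\beta2\,\mathbb E\|\mathbf S\|^2.\tag{A8}$$

We have $\mathbf S=\sum_k\mathbf S_k$, where $\mathbf S_k=\mathbb E[\mathbf T_k\mid Z,\mathbf W_*]$ and $\mathbf T_k=\sigma^{-1}\sum_{i\in D_k}\mathbf x_i\boldsymbol\xi_i^T$. Jensen's inequality gives $\mathbb E\|\mathbf S\|^2\le Ksdp/\sigma^2$.

The datasets are independent given $(Z,\mathbf W_*)$, so $\mathbb E\langle\mathbf S_k,\mathbf S_l\rangle=\mathbb E\langle\mathbf T_k,\mathbf T_l\rangle=0$ for $k\ne l$. The entries of $\mathbf x\boldsymbol\xi^T$ are centered and orthonormal in $L^2(P)$. Bessel's inequality and Lemma A1 give

$$\mathbb E\big\|\mathbb E[\mathbf x_i\boldsymbol\xi_i^T\mid Z,\mathbf W_*]\big\|^2\le2\mu^2 .$$

By the triangle inequality within each worker, $\mathbb E\|\mathbf S\|^2\le2Ks^2\mu^2/\sigma^2$. Substituting the two bounds on $\mathbb E\|\mathbf S\|^2$ into (A8) gives the first two terms of (1). □

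### Appendix C.3. The Accuracy of Algorithm 1

We show by induction that $\|\mathbf W_t-\mathbf W_*\|\le r_t$, on an event of probability at least $2/3$. Note that $N\ge Ks/(4d)$. Write $\mathbf W_{t+1}-\mathbf W_*=\mathbf E_1+\mathbf E_2+\mathbf E_3$, where

$$\mathbf E_1=\frac1N\sum_B\omega\operatorname{clip}_{\rho_t}(\boldsymbol\psi-\mathbf W_*),$$

$$\mathbf E_2=\frac1N\sum_B\Big[\omega\operatorname{clip}_{\rho_t}(\boldsymbol\psi-\mathbf W_t)-\omega\operatorname{clip}_{\rho_t}(\boldsymbol\psi-\mathbf W_*)-(\mathbf W_*-\mathbf W_t)\Big],$$

and $\mathbf E_3$ is the averaged Gaussian noise.

The term $\mathbf E_1$ does not involve $\mathbf W_t$. By Lemma 2, its summands are independent and centered, and $\mathbb E\|\mathbf E_1\|^2\le C\sigma^2p/N$. We have $\sum_{t<T}r_t^{-2}\le2/\alpha^2$. By Chebyshev's inequality, $\|\mathbf E_1\|\le r_t/8$ for all $t$ with probability at least $0.9$, provided that $K\ge C\sigma^2dp/(s\alpha^2)$.

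Call a block typical if $\omega=1$ and $\|\boldsymbol\psi-\mathbf W_*\|\le C_1\sigma\sqrt p$. By Lemma 2 and Markov's inequality, at most $N/8$ blocks are atypical, with probability at least $1-Ce^{-cd}$. Under the induction hypothesis, a typical block is not clipped, so its bracket in $\mathbf E_2$ vanishes. Every other bracket has norm at most $2r_t$. Thus $\|\mathbf E_2\|\le r_t/4$.

Finally, $\Delta_t\le Cr_t\sqrt{a_t}/d$, and $\mathcal A:=\sum_{t<T}a_t\le T+2\sigma^2dp/\alpha^2$. Each entry of $\mathbf E_3$ has standard deviation

$$\frac{\Delta_t\sqrt K}{\mu_tN}\le\frac{Cr_t\sqrt{\mathcal A}}{\mu s\sqrt K}.$$

If $K\ge C\,dp\,\mathcal A/(s\mu)^2$, then $\|\mathbf E_3\|\le r_t/8$ with probability at least $1-e^{-3d}$. Since $T\le2e^d$, a union bound covers all rounds.

Both requirements on $K$ follow from $K\ge C\mathcal K(1)$. The three errors sum to at most $r_t/2$, and $2^{-T}R\le\alpha$. □

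### Appendix C.4. The Proof of Theorem 4

Subtracting $\phi_{t,i}(u^0)$ for a fixed record $u^0$ shifts each message by a known amount. We may thus assume that $\phi_{t,i}(u^0)=0$.

Fix $k$ and a transcript $z$. Stack the messages of worker $k$ into $\mathbf z_k$, and stack its maps for record $i$ into $\boldsymbol\phi_i$. Then $\|\boldsymbol\phi_i(u)\|\le\mu$. Up to a data-independent factor,

$$L_k(z,D_k)=\exp\Big(-\tfrac12\big\|\mathbf z_k-\textstyle\sum_i\boldsymbol\phi_i(u_i)\big\|^2\Big).$$

For a real $s\times m$ array $\mathbf b$, put $\mathbf V(\mathbf b)=\sum_{i,l}b_{il}\boldsymbol\phi_i(G_l)$. Define

$$q_k(z|G)=\mathbb E_{\mathbf b}\exp\big(-\tfrac12\|\mathbf z_k-\mathbf V(\mathbf b)\|^2\big),$$

with the same factor, where the $b_{il}$ are i.i.d. $N(1/m,1/m)$. For fixed arrays, one per worker, this only changes the means of the Gaussian messages. So $\prod_kq_k$ is a density, and (A4) holds.

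Let $g_i$ be the density of $u_i$ given $(Z,\theta)$, relative to $P_\theta$. Put $\bar{\mathbf V}=\sum_i\int g_i\boldsymbol\phi_i\,dP_\theta$. The logarithm of $\pi_k$ equals the posterior mean of $\log L_k$ minus the divergence of the posterior from $P_\theta^s$. Jensen's inequality therefore gives

$$\log\pi_k(z|\theta)\le-\tfrac12\|\mathbf z_k-\bar{\mathbf V}\|^2 .$$

To bound $\log q_k$ from below, apply the variational inequality with the mean of $b_{il}$ shifted to $g_i(G_l)/m$. Average over $G$, which is independent of $Z$ given $\theta$. The shift costs $\frac12\sum_i\int(g_i-1)^2dP_\theta$ in divergence. The vector $\mathbf V$ then has mean $\bar{\mathbf V}$ and total variance at most

$$s\mu^2+\frac{s\mu^2}m\sum_i\int g_i^2\,dP_\theta .$$

By Lemma A1, the $k$-th term of (A4) is at most $s\mu^2+\frac12(s\mu^2+3s^2\mu^2/m)$. This proves the first claim. For the second, repeat Appendix C.2 with $m=\lfloor d/2\rfloor$ and use $s+s^2/m\le Cs^2/d$. □

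### Appendix C.5. The Proof of Corollary 2

Use the regression model with $p=d$, $\beta=1/(16d)$ and $\sigma^2=12/\kappa\le1$. With probability at least $15/16$, we have $\|\mathbf W_*\|_{\rm op}\le1$. The covariance $\boldsymbol\Sigma$ of $(\mathbf x,\mathbf y)/2$ has the quadratic form

$$\Sigma[\mathbf a,\mathbf b]=\tfrac14\big(\|\mathbf a+\mathbf W_*\mathbf b\|^2+\sigma^2\|\mathbf b\|^2\big).$$

On this event, $\kappa^{-1}\mathbf I\preceq\boldsymbol\Sigma\preceq\mathbf I$.

Given a preconditioner, define the matrix $\hat{\mathbf W}$ by letting $\mathbf a=-\hat{\mathbf W}\mathbf b$ minimize $\hat\Sigma[\mathbf a,\mathbf b]$. Then

$$\Sigma[-\hat{\mathbf W}\mathbf b,\mathbf b]\le2\hat\Sigma[-\hat{\mathbf W}\mathbf b,\mathbf b]\le2\hat\Sigma[-\mathbf W_*\mathbf b,\mathbf b]\le\sigma^2\|\mathbf b\|^2 .$$

Hence $\|\hat{\mathbf W}-\mathbf W_*\|\le2\sigma\sqrt d$. With $m=\lfloor(1-\eta/2)d\rfloor$, Lemma A3 gives $I(\mathbf W_*;Z\mid G)\ge c\,d^2\log\kappa$. Theorem 2 or Theorem 4 bounds this information by $CK\mu^2s^2/d$. □

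## Appendix D. The Gradient Method for $s\le d$

### Appendix D.1. Algorithm

Keep $T$, $r_t$ and $\mathbf W_0$ from Algorithm 1. Put $a=192$ and $\rho_t=r_t+\sigma\sqrt p$. Round $t$ uses

$$K_t=\Big\lceil C\,\frac{\rho_t^2}{r_t^2}\,\frac{d^2p}{s^2\mu^2}\Big\rceil$$

new workers. Each of them sums the statistic

$$\boldsymbol\phi(\mathbf x,\mathbf y)=\mathbf 1\{\|\mathbf x\|\le a\sqrt d\}\;\mathbf x\operatorname{clip}_{a\rho_t}(\mathbf y-\mathbf W_t^T\mathbf x)^T$$

over its records, and adds Gaussian noise of standard deviation $2a^2\sqrt d\,\rho_t/\mu$ to each entry. The server divides the total by $sK_t$ and adds the result to $\mathbf W_t$.

### Appendix D.2. Theory

Each worker speaks once, so the protocol is $\mu$-GDP by Lemma 1. For accuracy, suppose that $\boldsymbol\Delta=\mathbf W_*-\mathbf W_t$ has norm at most $r_t$. Then $\mathbb E\boldsymbol\phi-\boldsymbol\Delta=\mathbb E[\mathbf x\mathbf e^T]$, where

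$$\mathbf e=\mathbf 1\{\|\mathbf x\|\le a\sqrt d\}\big[\operatorname{clip}_{a\rho_t}(\boldsymbol\Delta^T\mathbf x+\sigma\boldsymbol\xi)-\operatorname{clip}_{a\rho_t}(\sigma\boldsymbol\xi)\big]-\boldsymbol\Delta^T\mathbf x .$$

We have $\|\mathbf e\|\le2\|\boldsymbol\Delta^T\mathbf x\|$, and Markov's inequality gives $\mathbb P(\mathbf e\ne\mathbf 0)\le3/a^2$. Also $\mathbb E\|\boldsymbol\Delta^T\mathbf x\|^4\le3r_t^4$. The inequalities of Bessel and Cauchy–Schwarz give

$$\|\mathbb E\boldsymbol\phi-\boldsymbol\Delta\|^2\le\mathbb E\|\mathbf e\|^2\le12r_t^2/a=(r_t/4)^2 .$$

For $\|\mathbf U\|=1$, we have $|\langle\mathbf U,\boldsymbol\phi\rangle|\le a\rho_t\|\mathbf U^T\mathbf x\|$, so this variable has sub-Gaussian norm $O(\rho_t)$. A $1/2$-net of the unit sphere has at most $5^{dp}$ points. With probability at least $1-2e^{-3d}$, the sampling error and the privacy noise are therefore at most

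$$C'\rho_t\sqrt{\frac{dp}{sK_t}}\qquad\text{and}\qquad C'\rho_t\frac{d\sqrt p}{s\mu\sqrt{K_t}},$$

respectively, for an absolute constant $C'$. Since $s\le d$ and $\mu\le1$, both are at most $r_t/8$ when $C$ is large. Thus $\|\mathbf W_{t+1}-\mathbf W_*\|\le r_t/2$.

A union bound over the $T\le2e^d$ rounds gives $\alpha$-accuracy. The number of workers used is

$$\sum_tK_t\le C\frac{d^2p}{s^2\mu^2}\Big(T+\frac{\sigma^2p}{\alpha^2}\Big)\le C\,\mathcal K(d).\qquad\square$$
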